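# The Price of Stability and Convexity in Sharp Adaptive Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much efficiency an adaptive estimator must give up when it is required to be an $L$-Lipschitz function of the data. The setting is the Gaussian sequence model with known noise level and squared error loss. Least squares with a fixed convex penalty has $L=1$. For $1\le L\le2$ we determine the optimal leading constant $\kappa(L)$ in oracle inequalities over arbitrary countable families of linear estimators, which need not share a basis. The constant decreases from $\kappa(1)=2$ to $\kappa(2)=1$, and a single convex penalty comes arbitrarily close to the factor 2. Sharp adaptation over all Sobolev balls is possible if and only if $L\ge2$, and 2 is the Lipschitz constant of the blockwise James-Stein estimator. Over the whole Sobolev scale the best convex penalty loses a factor of exactly 2. For analytic classes we find the exact loss for every $L$, and sharp adaptation is possible if and only if $L\ge4-2\sqrt2$. The estimators for these function classes are explicit blockwise rules. For general families the result is an existence theorem.

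**Keywords:** Adaptive estimation; Convex penalty; James-Stein estimator; Lipschitz estimator; Minimax; Optimal transport; Oracle inequality; Sobolev space.

**AMS Subject Classification:** Primary: 62G05; Secondary: 62C20, 62J07, 49Q22.

## 1 Introduction

Over a Sobolev ball of known smoothness and radius, a linear estimator is asymptotically minimax (Pinsker (1980)). Efromovich and Pinsker (1984) showed that the same risk can be attained without knowing the ball. Cai, Low and Zhao (2009) obtain this sharp adaptivity with a very simple rule, James-Stein shrinkage on slowly growing blocks. See also Cavalier and Tsybakov (2001), and Zhang (2005) for Besov balls. Thus adaptation costs nothing in first order risk. In this paper we show that it has a cost in stability, and we calculate the trade-off.

We measure stability by the Lipschitz constant $L$ of the estimator as a function of the data. This constant bounds the effect of any perturbation of the observations. Pinsker's estimator has $L\le1$. So does least squares with any convex penalty or constraint that does not depend on the data, including splines, the lasso, the group lasso, total variation denoising and SLOPE. The positive part James-Stein estimator has $L=2$.

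Our first result is that this value is forced. No sequence of $L$-Lipschitz estimators with $L<2$ is sharp adaptive over all Sobolev balls. Hence the blockwise James-Stein estimator is as stable as a sharp adaptive estimator can be. Convex penalties fail to be sharp adaptive even when only the radius is unknown. Over the whole Sobolev scale their best worst-case risk ratio is exactly 2.

Our main result concerns an arbitrary countable family of linear estimators in $\mathbb R^N$. The family may mix Fourier and wavelet filters, kernel smoothers and ridge regressions with different designs. For $1\le L\le2$ and $\eta>0$, one $L$-Lipschitz estimator has, at every parameter point, at most $\kappa(L)+\eta$ times the risk of each member, apart from a complexity term that does not depend on $N$. Here

$$\kappa(L)=1+\sup_{0<x<1}\ \frac{1-x}{1+x}\Big(1-\frac{L-1}{x}\Big)_+^2. \tag{1}$$

No constant below $\kappa(L)$ is possible, even for families with two members. When $L=1$ the estimator can be taken to be least squares with a single convex penalty.

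Oracle inequalities with leading constant one, or close to one, are well developed for linear estimators. See Kneip (1994), Leung and Barron (2006), Dalalyan and Salmon (2012) and Bellec (2018). These results do not constrain the Lipschitz constant. For convex penalties, Bellec and Tsybakov (2016) use the Lipschitz property to derive concentration and oracle inequalities. Su and Candès (2016) show that SLOPE is sharp adaptive to unknown sparsity, so convexity can be free in sparse problems.

Celentano and Montanari (2022) and Tan, Yang and Rush (2026) establish limits of convex penalties under a given prior. Their obstruction is a failure of log-concavity. Ours has a different source. Every Sobolev ball has an asymptotically minimax quadratic penalty, and the loss comes entirely from having to adapt.

Section 2 describes the blockwise estimators and Section 3 treats Sobolev classes. The general oracle inequality is in Section 4. Section 5 treats analytic classes and Besov balls, and Section 6 gives values of the constants.

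## 2 The estimators

In an orthonormal basis the white noise model takes the form

$$y_i=\theta_i+n^{-1/2}z_i,\qquad z_i\overset{iid}{\sim}N(0,1),\quad i=1,2,\dots \tag{2}$$

Write $|\cdot|$ for the $\ell^2$ norm and $R(\theta,\delta)=E_\theta|\delta(y)-\theta|^2$. An estimator $\delta$ is *$L$-Lipschitz* if

$$|\delta(y)-\delta(y')|\le L|y-y'|\qquad\text{whenever } y-y'\in\ell^2 .$$

A *convex estimator* on $\mathbb R^N$ is one of the form

$$\delta(y)=\arg\min_u\{\tfrac12|y-u|^2+\varphi(u)\}, \tag{3}$$

where $\varphi:\mathbb R^N\to(-\infty,\infty]$ is proper, lower semicontinuous and convex. The penalty may depend on the noise level but not on $y$. In particular, a penalty tuned by cross-validation is not of this form. In model (2) a convex estimator applies (3) to finitely many coordinates and estimates the others by zero.

Moreau (1965) showed that $\delta$ has the form (3) if and only if it is 1-Lipschitz and is the gradient of a convex function. So the convex estimators on $\mathbb R^N$ form a convex set, closed under locally uniform limits.

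Fix $1\le L\le2$. Put $h_L(s)=0$ for $0\le s\le1$, and for $s\ge1$ put

$$h_L(s)=\min\{s-1/s,\ L(s-1)\},$$

$$D_L(s)=s-1/s-h_L(s)=(s-1)(1+1/s-L)_+,\qquad r_L(s)=1-s^{-2}+D_L(s)^2 .$$

The function $h_L$ is nondecreasing and $L$-Lipschitz.

To interpret these quantities, consider a block of $m$ coordinates with unit noise and $|\theta|^2=m(s^2-1)$. The linear rule $ay$ has risk

$$m\{1-s^{-2}+(s-1/s-as)^2\}. \tag{4}$$

The best multiplier has risk $m(1-s^{-2})$, and the multiplier $h_L(s)/s$ has risk $m\,r_L(s)$. Substituting $x=1/s$ in (1) gives

$$\kappa(L)=\sup_{s>1}\frac{r_L(s)}{1-s^{-2}} .$$

The function $\kappa$ is continuous on $[1,2]$, with $\kappa(1)=2$ and $\kappa(2)=1$.

The blockwise estimator $\tilde\theta^L$ is defined in three steps.

1. Form the blocks $G_k=\{i:(k-1)^2<i\le k^2\}$ for $k\le K_n=[\sqrt n]$. Let $m_k$ be the size of $G_k$, and let $y_{(k)}$ and $\theta_{(k)}$ be the corresponding subvectors.

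2. Set $\tau_k=n^{-1/2}(\sqrt{m_k}+2\sqrt{\log k})$.

3. Estimate the coordinates outside the blocks by zero, and put
$$\tilde\theta^L_{(k)}=\tau_k\,h_L\Big(\frac{|y_{(k)}|}{\tau_k}\Big)\frac{y_{(k)}}{|y_{(k)}|}. \tag{5}$$

For unit vectors $u,u'$ and $a,a'\ge0$ we have $|au-a'u'|^2=(a-a')^2+aa'|u-u'|^2$. It follows that $\tilde\theta^L$ is $L$-Lipschitz.

For $L=1$ the rule is the convex estimator with penalty $\sum_k\tau_k|u_{(k)}|$. For $L=2$ it is $(1-\tau_k^2/|y_{(k)}|^2)_+y_{(k)}$. Since $h_2'(1+)=2$, this rule has Lipschitz constant exactly 2 for any blocks and any positive thresholds. This applies in particular to the estimator of Cai, Low and Zhao (2009).

## 3 Sharp adaptivity over Sobolev classes

For $\alpha,B>0$ let

$$\Theta(\alpha,B)=\Big\{\theta:\sum_i i^{2\alpha}\theta_i^2\le B\Big\},$$

and let $R_*(\alpha,B)$ be the minimax risk over all estimators. Define $\nu=\nu_n$ by

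$$n^{-1}\nu^{2\alpha+1}\int_0^1(x^\alpha-x^{2\alpha})\,dx=B. \tag{6}$$

Pinsker's theorem states that

$$R_*(\alpha,B)\sim\frac\nu n\int_0^1(1-x^\alpha)\,dx=\frac{\alpha}{\alpha+1}\,\frac\nu n. \tag{7}$$

For a sequence of estimators $\delta_n$ put

$$e_n(\alpha,B)=\frac{\sup_{\theta\in\Theta(\alpha,B)}R(\theta,\delta_n)}{R_*(\alpha,B)},\qquad e(\alpha,B)=\limsup_{n\to\infty}e_n(\alpha,B).$$

**Theorem 1** *Let $1\le L\le2$.*

*(i) The estimator $\tilde\theta^L$ has $e(\alpha,B)\le\kappa(L)$ for all $\alpha,B>0$.*

*(ii) Fix $\alpha>0$. If the $\delta_n$ are $L$-Lipschitz and $\sup_Be(\alpha,B)<\infty$, then for every $B>0$*

$$\liminf_{n\to\infty}e_n(\alpha,B)\ge1+\sup_{s>1}\ s^{-2/\alpha}\Big\{\frac{\alpha+1}{\alpha}D_L(s)^2-s^{-2}\Big\}. \tag{8}$$

*(iii) An $L$-Lipschitz sequence with $e(\alpha,B)=1$ for all $\alpha,B>0$ exists if and only if $L=2$. The minimum of $\sup_{\alpha,B}e(\alpha,B)$ over convex estimators equals 2, and so does the minimum over all 1-Lipschitz estimators.*

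The proof uses two risk bounds. The first holds for any choice of disjoint blocks in Step 1.

**Lemma 1** *Let $s_k^2=1+n|\theta_{(k)}|^2/m_k$. There is an absolute constant $C$ such that for $1\le K\le K_n$*

$$R(\theta,\tilde\theta^L)\le\frac1n\Big\{\Big(\sum_{k\le K}m_kr_L(s_k)\Big)^{1/2}+C\sqrt{K\log 2K}\Big\}^2+18\sum_{i\notin G_1\cup\dots\cup G_K}\theta_i^2+\frac Cn .$$

*Proof:* Consider one block, rescale to unit noise and drop the subscript. Let $a=h_L(s)/s\in[0,1]$.

For fixed $t\ge0$ the function $\tau\mapsto\tau h_L(t/\tau)$ is 2-Lipschitz. The function $t\mapsto\sqrt m\,h_L(t/\sqrt m)-at$ is 2-Lipschitz and vanishes at $t=s\sqrt m$. Hence

$$|\tilde\theta^L-ay|\le2(\tau-\sqrt m)+2\big||y|-s\sqrt m\big| .$$

Since $E|y|^2=s^2m$, the Gaussian Poincaré inequality gives $E(|y|-s\sqrt m)^2\le2\operatorname{Var}|y|\le2$. By (4), the square root of the risk in block $k$ is at most $\sqrt{m\,r_L(s)}+4\sqrt{\log k}+3$. Minkowski's inequality over $k\le K$ gives the first term.

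For $k>K$ use the Lipschitz bound $|\tilde\theta^L-\theta|\le2(|z|-\tau)_++3|\theta|$. Gaussian concentration gives $E(|z|-\tau)_+^2\le2k^{-2}$. So the risk in this block is at most $16k^{-2}+18|\theta|^2$. ∎

The second bound shows that a stable estimator with small risk at zero must shrink too much elsewhere. Its role is similar to that of the constrained risk inequality of Brown and Low (1996).

**Lemma 2** *Let $\delta$ be $L$-Lipschitz. Let $1\le s_i\le s$, with $s_i=1$ for all but finitely many $i$ and $s_i=s$ for at least $M$ indices. If the $\theta_i$ are independent $N(0,(s_i^2-1)/n)$, then*

$$n\,ER(\theta,\delta)\ge\sum_i(1-s_i^{-2})+\Big(\sqrt M\,D_L(s)-\sqrt{nR(0,\delta)}\Big)_+^2 .$$

*Proof:* Rescale to $n=1$, and write $\|X\|=(E|X|^2)^{1/2}$. Marginally $y_i=s_i\xi_i$, where the $\xi_i$ are independent standard normal. The posterior mean is $\bar\theta_i=(s_i-1/s_i)\xi_i$, and

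$$ER(\theta,\delta)=\sum_i(1-s_i^{-2})+\|\delta(y)-\bar\theta\|^2 .$$

We may assume $D_L(s)>0$. Let $b^2=\sum_i(s_i-1)^2\ge M(s-1)^2$. Since $s_i-1/s_i=(1+1/s_i)(s_i-1)$, we have $\|\bar\theta\|\ge(1+1/s)b$. On the other hand $\xi$ has the law of the data at $\theta=0$, so

$$\|\delta(y)\|\le\|\delta(\xi)\|+L\|y-\xi\|=\sqrt{R(0,\delta)}+Lb .$$

Thus $\|\delta(y)-\bar\theta\|\ge(1+1/s-L)b-\sqrt{R(0,\delta)}\ge\sqrt M\,D_L(s)-\sqrt{R(0,\delta)}$. ∎

*Proof of Theorem 1:* (i) Apply Lemma 1 with $K=\lceil(\nu\log n)^{1/2}\rceil$, which is at most $K_n$ for large $n$. Then $K\log 2K=o(\nu)$, and the tail sum is at most $BK^{-4\alpha}=o(\nu/n)$.

Let $a_k=(1-\{(k-1)^2/\nu\}^\alpha)_+$, so that $1-a_k\le(i/\nu)^\alpha$ for $i\in G_k$. By (4), for $\theta\in\Theta(\alpha,B)$,

$$\frac1n\sum_{k\le K}m_k(1-s_k^{-2})\le\sum_{k\le K}\Big\{\frac{m_ka_k^2}{n}+(1-a_k)^2|\theta_{(k)}|^2\Big\}\le(1+o(1))\frac\nu n\int_0^1(1-x^\alpha)^2dx+B\nu^{-2\alpha}.$$

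By (6) and (7) the right side is $(1+o(1))R_*(\alpha,B)$. Since $r_L(s)\le\kappa(L)(1-s^{-2})$, part (i) follows.

(ii) Every ball contains zero, and $R_*(\alpha,B')/R_*(\alpha,B)\to(B'/B)^{1/(2\alpha+1)}$. Letting $B'\downarrow0$, the hypothesis gives $R(0,\delta_n)=o(\nu/n)$.

Fix $s>1$ and $0<\eta<1$, and put $\nu'=(1-\eta)\nu$. Use Lemma 2 with

$$s_i=\min\{s,(i/\nu')^{-\alpha/2}\}\quad(i\le\nu'),\qquad s_i=1\quad(i>\nu').$$

We may take $M\sim s^{-2/\alpha}\nu'$, and

$$\sum_i(1-s_i^{-2})\sim\nu'\,\frac{\alpha}{\alpha+1}\,(1-s^{-2-2/\alpha}).$$

By (7), the lower limit of $ER(\theta,\delta_n)/R_*(\alpha,B)$ is at least

$$(1-\eta)\Big[1+s^{-2/\alpha}\Big\{\frac{\alpha+1}\alpha D_L(s)^2-s^{-2}\Big\}\Big].$$

It remains to remove the part of the prior outside the ball. By (6), the mean of $\sum i^{2\alpha}\theta_i^2$ is at most $(1-\eta)^{2\alpha+1}B+o(1)$. Its variance is $O(1/\nu)$. Hence $P\{\theta\notin\Theta(\alpha,B)\}\to0$. The Lipschitz property gives

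$$R(\theta,\delta_n)\le2R(0,\delta_n)+18|\theta|^2, \tag{9}$$

and $E|\theta|^4=O(\nu^2/n^2)$. By the Cauchy-Schwarz inequality, points outside the ball contribute $o(\nu/n)$ to the Bayes risk. Letting $\eta\downarrow0$ proves (8).

(iii) For $L=2$, part (i) gives sharp adaptivity. If $L<2$, choose $s>1$ with $D_L(s)>0$. For small $\alpha$ the braces in (8) are positive, so sharp adaptivity fails.

For $L=1$ we have $D_1(s)=1-1/s$. For fixed $s$ the bound in (8) tends to $2-2/s$ as $\alpha\to\infty$. Hence $\sup_{\alpha,B}e(\alpha,B)\ge2$. The convex estimator $\tilde\theta^1$ attains this value. ∎

**Remark:** Part (ii) requires adaptation only to the radius. Put $\beta=\sqrt{\alpha/(\alpha+1)}$. The braces in (8) are positive exactly when $(L-1)s^2-Ls+1+\beta<0$. Therefore sharp adaptation to $B$, with $\alpha$ known, requires

$$L\ge\frac{2}{1+\sqrt{\beta/(1+\beta)}}>4-2\sqrt2 .$$

For $\alpha=2$ and $L=1$, taking $s=4$ in (8) gives a ratio above $1.19$. We do not determine the exact loss for a single $\alpha$. For $1<L<2$ we also do not determine it over the whole Sobolev scale, where Theorem 1 places it in $(1,\kappa(L)]$.

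## 4 Estimation in arbitrary bases

The blockwise construction uses a common basis for all the competing linear rules. We now show that the same constants hold without such a basis. Observe $y=\theta+\sigma z$ in $\mathbb R^N$, with $\sigma$ known. For an $N\times N$ matrix $A$, the estimator $Ay$ has risk

$$R(\theta,A)=|(I-A)\theta|^2+\sigma^2\operatorname{tr}AA^\top .$$

**Theorem 2** *Let $A_1,A_2,\dots$ be a finite or countable family of $N\times N$ matrices. Let $p_j>0$ with $\sum p_j\le1$, and let $\eta>0$.*

*(i) There is a convex estimator $\delta$ such that for all $\theta\in\mathbb R^N$*

$$R(\theta,\delta)\le\min_j\Big\{(2+\eta)R(\theta,A_j)+\Big(4+\frac2\eta\Big)\sigma^2\log\frac1{p_j}\Big\}.$$

*(ii) For $1<L\le2$ there is an $L$-Lipschitz estimator $\delta$ such that for all $\theta\in\mathbb R^N$*

$$R(\theta,\delta)\le\min_j\Big\{(\kappa(L)+\eta)R(\theta,A_j)+C\sigma^2\Big(1+\log\frac1{p_j}\Big)\Big\},$$

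*where $C$ depends only on $L$ and $\eta$.*

*(iii) Let $1\le L\le2$ and $K<\kappa(L)$. There is $a\in(0,1)$ for which no sequence of $L$-Lipschitz estimators $\delta_N$ satisfies*

$$R(\theta,\delta_N)\le K\min\{R(\theta,0),R(\theta,aI)\}+o(N)\sigma^2$$

*uniformly in $\theta\in\mathbb R^N$ as $N\to\infty$.*

By scaling we take $\sigma=1$ for the rest of this section.

*Proof of (iii):* Choose $s>1$ with $r_L(s)>K(1-s^{-2})$, and let $a=1-s^{-2}$. The stated inequality gives $R(0,\delta_N)=o(N)$. It also bounds the Bayes risk under $N(0,(s^2-1)I)$ by $KN(1-s^{-2})+o(N)$. Lemma 2, whose proof applies unchanged in $\mathbb R^N$, bounds the same Bayes risk below by $Nr_L(s)-o(N)$. This is a contradiction. ∎

### 4.1 Reduction to a Bayes problem

**Lemma 3** *Let $\mathcal D$ be the class of convex estimators or the class of $L$-Lipschitz estimators on $\mathbb R^N$, and let $b:\mathbb R^N\to[0,\infty)$. Suppose that for every finitely supported prior some $\delta\in\mathcal D$ has $ER(\theta,\delta)\le Eb(\theta)$. Then some $\delta\in\mathcal D$ has $R(\theta,\delta)\le b(\theta)$ for all $\theta$.*

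*Proof:* Consider the sets $\{\delta\in\mathcal D:R(\theta,\delta)\le b(\theta)+\epsilon\}$, for $\theta\in\mathbb R^N$ and $\epsilon>0$. They are closed under locally uniform convergence, by Fatou's lemma. On each of them $\delta(0)$ is bounded, so they are compact by the Arzelà-Ascoli theorem.

The class $\mathcal D$ is convex and the risk is convex in $\delta$. The minimax theorem for a finite parameter set therefore shows that any finitely many of these sets intersect. Hence all of them do. ∎

Fix a finitely supported prior. Let $\theta$ have this law, let $Z\sim N(0,I)$ be independent of $\theta$, and put $Y=\theta+Z$. Let $J=J(\theta)$ attain the minimum in the bound to be proved, and put $\bar R=ER(\theta,A_J)$. Writing $H$ for Shannon entropy, Gibbs' inequality gives

$$H(J)\le E\log(1/p_J). \tag{10}$$

Let $S_j=E(YY^\top\mid J=j)$. Since $J$ is independent of $Z$, we have $S_j\succeq I$. Given $J=j$, the average risk of a linear rule is minimized by $I-S_j^{-1}$, and the minimum is $\operatorname{tr}(I-S_j^{-1})$. Thus

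$$E\operatorname{tr}(I-S_J^{-1})\le\bar R. \tag{11}$$

### 4.2 Convex penalties

We choose the penalty so that the residual is dominated by the noise in the convex order. This projection was studied in optimal transport by Gozlan and Juillet (2020). The risk is then bounded by a change of variables of the kind used by McCann (1997).

*Proof of Theorem 2(i):* By Lemma 3 and (10), it suffices to find a convex estimator with Bayes risk at most $(2+\eta)\bar R+(4+2/\eta)H(J)$.

*Step 1: the penalty.* Let $\mathcal C$ be the set of square integrable functions $X$ of $(\theta,Z)$ such that $Ef(X)\le Ef(Z)$ for every convex Lipschitz $f$. By monotone approximation the inequality extends to lower semicontinuous convex $f$. The set $\mathcal C$ is closed and convex in $L^2$. Let $G$ be the projection of $Y$ on $\mathcal C$, and put $U=Y-G$. Then $E\langle U,X\rangle\le E\langle U,G\rangle$ for all $X\in\mathcal C$.

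Let $W$ be the maximum of $E\langle U,Z''\rangle$ over couplings of $U$ with a standard normal vector $Z''$. Jensen's inequality gives $E(Z''\mid U)\in\mathcal C$, so $W\le E\langle U,G\rangle$.

By duality for quadratic transport (Villani (2003), Theorems 1.3 and 2.9), there is a proper lower semicontinuous convex $\varphi$, with conjugate $\varphi^*$, such that $E\varphi(U)+E\varphi^*(Z)=W$. Hence

$$E\{\varphi(U)+\varphi^*(G)-\langle U,G\rangle\}\le0 .$$

The integrand is nonnegative, so it vanishes. This means that $G\in\partial\varphi(U)$ almost surely. Equivalently $U=\delta(Y)$, where $\delta$ is the estimator (3). Write $g(y)=y-\delta(y)$, so that $G=g(Y)$. The Jacobian $\nabla g$ exists almost everywhere, is symmetric, and satisfies $0\preceq\nabla g\preceq I$.

By the theorem of Strassen (1965), two laws in convex order admit a martingale coupling. So on an extended space there is $Z'\sim N(0,I)$ with $E(Z'\mid\theta,Z)=G$. Since $E\langle U,Z'\rangle=E\langle U,G\rangle$, the preceding argument also gives $Z'\in\partial\varphi(U)$. Therefore $Y'=U+Z'$ satisfies

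$$\delta(Y')=\delta(Y),\qquad g(Y')=Z',\qquad E(Y'\mid\theta,Z)=Y. \tag{12}$$

In Steps 2 to 4 all laws and expectations are conditional on $J=j$, where $w=P(J=j)>0$. Choose coordinates in which $S_j=\operatorname{diag}(s_i^2)$, with $s_i\ge1$. The conditional density of $Z'$ is at most $\phi/w$, where $\phi$ is the standard normal density on $\mathbb R^N$. Since $g$ maps null sets to null sets, $Y'$ also has a density, say $q$.

*Step 2: comparison of divergences.* Write $\delta=\nabla\Phi$ with $\Phi$ convex. The gradient of $\Phi$ equals $U$ at both $Y$ and $Y'$. Hence $\Phi(Y')-\Phi(Y)=\langle U,Y'-Y\rangle$, which has mean zero. By (12) and Jensen's inequality, for every $v\in\mathbb R^N$,

$$E\{\Phi(Y+v)-\Phi(Y)-\langle U,v\rangle\}\le E\{\Phi(Y'+v)-\Phi(Y')-\langle U,v\rangle\}.$$

Both integrands lie between $0$ and $|v|^2/2$. Let $v\to0$ along each coordinate axis. Since $Y$ and $Y'$ have densities, dominated convergence gives $E\operatorname{tr}\nabla\delta(Y)\le E\operatorname{tr}\nabla\delta(Y')$. That is,

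$$E\operatorname{tr}\nabla g(Y)\ge E\operatorname{tr}M,\qquad M=\nabla g(Y'). \tag{13}$$

*Step 3: a change of variables.* The area formula for the Lipschitz map $g$ shows that its critical set has a null image. It also expresses the density of $Z'$ as the sum of $q/\det\nabla g$ over preimages. Thus, almost surely,

$$M\succ0,\qquad q(Y')\le w^{-1}\phi(Z')\det M. \tag{14}$$

Fix $c>1$, and put

$$\Gamma=\operatorname{diag}\Big(\frac1{s_i(cs_i-1)}\Big),\qquad\lambda_i=\frac{cs_i}{cs_i-1},\qquad T(y)=g(y)+\Gamma y .$$

The map $T$ is Lipschitz and strictly monotone, and so it is injective. Let $\chi$ be the $N(0,\operatorname{diag}(\lambda_i^2))$ density. Then $\int\chi(T)\det\nabla T\le1$, and (14) gives

$$E\,\frac{w\,\chi(T(Y'))\det(M+\Gamma)}{\phi(Z')\det M}\le1. \tag{15}$$

Next, $T_i(Y')/\lambda_i$ is a convex combination of $Z_i'$ and $Y_i'/s_i$, with weight $1/(cs_i)$ on the latter. Hence

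$$\frac{T_i(Y')^2}{\lambda_i^2}-Z_i'^2\le\frac1{cs_i}\Big(\frac{Y_i'^2}{s_i^2}-Z_i'^2\Big).$$

Put $\zeta_i=EZ_i'^2$. Taking logarithms in (15) and using Jensen's inequality,

$$E\log\frac{\det(M+\Gamma)}{\det M}\le\log\frac1w+\sum_i\log\lambda_i+\frac1{2c}\sum_i\frac1{s_i}\Big(\frac{EY_i'^2}{s_i^2}-\zeta_i\Big). \tag{16}$$

Consider the function $X\mapsto\operatorname{tr}X+c\log\{\det(X+\Gamma)/\det X\}$ on positive definite matrices. Its second derivative in a symmetric direction $\Xi$ is

$$c\operatorname{tr}(X^{-1}\Xi)^2-c\operatorname{tr}\{(X+\Gamma)^{-1}\Xi\}^2,$$

where the squares are matrix squares. This is nonnegative because $(X+\Gamma)^{-1}\preceq X^{-1}$. So the function is convex. Its gradient $I+c(X+\Gamma)^{-1}-cX^{-1}$ vanishes at $X=\operatorname{diag}(1/s_i)$. Its minimum is therefore $\sum_i(1/s_i+c\log\lambda_i)$.

Apply this at $X=M$, use (16), and let $c\downarrow1$. We obtain

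$$E\operatorname{tr}M\ge\sum_i\frac1{s_i}-\log\frac1w-\frac12\sum_i\frac1{s_i}\Big(\frac{EY_i'^2}{s_i^2}-\zeta_i\Big). \tag{17}$$

*Step 4: the risk.* Let $d_i=E(Z_i'-G_i)^2$. The martingale property gives $\zeta_i=EG_i^2+d_i$ and $EY_i'^2=s_i^2+d_i$. By Stein's identity, (13) and (17),

$$\begin{aligned}E|\delta(Y)-\theta|^2&=N+E|G|^2-2E\operatorname{tr}\nabla g(Y)\\&\le\sum_i\Big(1-\frac1{s_i}\Big)(1+\zeta_i)-\sum_id_i(1-s_i^{-3})+2\log\frac1w .\end{aligned}$$

The second sum is nonnegative and may be dropped. Put $a_i=1-1/s_i\in[0,1)$. For $0<t<1$, Jensen's inequality and the density bound on $Z'$ give

$$\frac t2\sum_ia_i\zeta_i\le\log\frac1w-\frac12\sum_i\log(1-ta_i)\le\log\frac1w+\frac t{2(1-t)}\sum_ia_i .$$

Take $t=\eta/(1+\eta)$ and note that $a_i\le1-s_i^{-2}$. The conditional risk is then at most

$$(2+\eta)\operatorname{tr}(I-S_j^{-1})+(4+2/\eta)\log(1/w).$$

Averaging over $j$ and using (11) completes the proof. ∎

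### 4.3 Lipschitz constants above one

Here we first allow the rule to use some side information, and shrink by $h_L$ along the principal axes of the conditional second moment of $Y$. The side information is chosen so that a little more would hardly change the rule. This is the energy increment idea used in regularity lemmas; see Tao (2006). We then show that such a rule is close to a Lipschitz function of $Y$ alone.

Three lemmas are needed. The first is a form of the Lipschitz bound for singular value functions in Andersson, Carlsson and Perfekt (2016).

**Lemma 4** *Let $Y,Y'$ be jointly distributed, with positive definite second moment matrices $S,S'$. Let $h$ be $L$-Lipschitz on $[0,\infty)$ with $h(0)=0$. Then*

$$E\big|h(S^{1/2})S^{-1/2}Y-h(S'^{1/2})S'^{-1/2}Y'\big|^2\le L^2E|Y-Y'|^2 .$$

*Proof:* Write $Y=\sum_is_i\xi_iu_i$, where the $u_i$ are orthonormal eigenvectors of $S$ and the $\xi_i$ are orthonormal in $L^2$. Write $Y'$ in the same way. Let $w_{ik}=\langle u_i,u_k'\rangle E\xi_i\xi_k'$. By the Cauchy-Schwarz and Bessel inequalities, every row and column sum of $(|w_{ik}|)$ is at most one. Moreover

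$$E|Y-Y'|^2=\sum_{i,k}|w_{ik}|\big(s_i-\operatorname{sgn}(w_{ik})s_k'\big)^2+\sum_i\Big(1-\sum_k|w_{ik}|\Big)s_i^2+\sum_k\Big(1-\sum_i|w_{ik}|\Big)s_k'^2 .$$

The left side in the lemma is the same expression with $h(s_i),h(s_k')$ in place of $s_i,s_k'$. Compare term by term. ∎

**Lemma 5** *Let $Y,T$ be square integrable random vectors in $\mathbb R^N$, and let $\Delta>0$. Suppose that every coupling of two copies of $(Y,T)$ satisfies*

$$E\big(|T-T'|^2-L^2|Y-Y'|^2\big)_+\le\Delta .$$

*Then there is an $L$-Lipschitz map $\delta$ with $E|\delta(Y)-T|^2\le\Delta$.*

*Proof:* For $x=(y,t)$ and $x'=(y',t')$ let $c(x,x')=(|t-t'|^2-L^2|y-y'|^2)_+$. Apply Kantorovich duality (Villani (2003), Theorem 1.3) to the nonnegative continuous cost $2|t|^2+2|t'|^2-c$, and average the two potentials. This gives a continuous function $f$ with

$$c(x,x')\le f(x)+f(x')\ \text{ for all }x,x',\qquad Ef(Y,T)\le\Delta .$$

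Taking $x=x'$ shows that $f\ge0$.

Let $\{e_x:x\in\mathbb R^{2N}\}$ be an orthonormal family in a Hilbert space $\mathcal H$. The map

$$\big(y,\ L^{-1}\sqrt{f(x)}\,e_x\big)\longmapsto t$$

is well defined and $L$-Lipschitz on a subset of $\mathbb R^N\oplus\mathcal H$. By Kirszbraun's theorem it extends to the whole space with the same constant. Let $\delta(y)$ be the value of the extension at $(y,0)$. Then $|\delta(y)-t|^2\le f(y,t)$ for all $(y,t)$. ∎

A *label* is a finitely valued random variable $\omega$ defined jointly with $(\theta,Z)$. It may depend on $Z$. The next lemma controls this dependence by a standard entropy argument, as in Russo and Zou (2016).

**Lemma 6** *Let the vector $u$ and the symmetric matrix $M$ be functions of $(\theta,\omega)$, with $\|M\|_{op}\le1$. For $0<t\le1/4$,*

$$\big|E\{\langle u,Z\rangle+Z^\top MZ-\operatorname{tr}M\}\big|\le2t\,E(|u|^2+\operatorname{tr}M^2)+H(\omega)/t .$$

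*Proof:* For each fixed value $k$ of the label put

$$X_k=t\{\langle u,Z\rangle+Z^\top MZ-\operatorname{tr}M\}-2t^2(|u|^2+\operatorname{tr}M^2),$$

with $u,M$ evaluated at $(\theta,k)$. Diagonalizing $M$ and computing the Gaussian integral shows that $Ee^{X_k}\le1$. Let $\pi_k=P(\omega=k)$. Then $E(\pi_\omega e^{X_\omega})\le\sum_k\pi_kEe^{X_k}\le1$, and Jensen's inequality gives $EX_\omega\le H(\omega)$. Repeat with $(-u,-M)$. ∎

*Proof of Theorem 2(ii):* By Lemma 3 and (10), it suffices to find an $L$-Lipschitz estimator with Bayes risk at most $(\kappa(L)+\eta)\bar R+C(1+H(J))$.

Choose $L_0\in(1,L)$ such that $\kappa_0=\kappa(L_0)\le\kappa(L)+\eta/2$. Below, $C_0$ denotes constants depending only on $L$ and $L_0$. For $0\le b\le1$ let

$$F(b)=\max\{b,\ 1-L_0(1-\sqrt b)\}.$$

Then $F(b)=b$ when $\sqrt b\le L_0-1$. It follows that $F$ is Lipschitz with constant $\Lambda=L_0/\{2(L_0-1)\}\ge1$, and that $b\le F(b)\le\min(1,\Lambda b)$.

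For a label $\omega$, the matrix $S_\omega=E(YY^\top\mid\omega)$ is positive definite because $Y$ has a density. Using the functional calculus, define

$$Q_\omega=\min(I,S_\omega^{-1}),\qquad V(\omega)=E\{|Q_\omega Y|^2-2\operatorname{tr}Q_\omega+N\},$$

$$T_\omega=\{I-F(Q_\omega)\}Y=h_{L_0}(S_\omega^{1/2})S_\omega^{-1/2}Y .$$

By (11), $V(J)\le\bar R$.

*Step 1: the risk of $T_\omega$.* Drop the subscript $\omega$. Put $P=I-Q$, $H=H(\omega)$ and $r=E(|Q\theta|^2+\operatorname{tr}P^2)$. Since $E|Z|^2=N$,

$$V-r=E\{2\langle Q^2\theta,Z\rangle+Z^\top(Q^2-I)Z-\operatorname{tr}(Q^2-I)\}.$$

Since $0\preceq I-Q^2\preceq2P$ and these matrices commute, Lemma 6 gives

$$|V-r|\le8tr+H/t. \tag{18}$$

Taking $t=1/8$ shows that $V\ge-8H$ for every label.

Write $F$ for $F(Q)$. Then $T-\theta=Z-FY$, so

$$E|T-\theta|^2=E\{|FY|^2-2\operatorname{tr}F+N\}-2E\{\langle F\theta,Z\rangle+Z^\top(F-I)Z-\operatorname{tr}(F-I)\}.$$

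We have $|F\theta|\le\Lambda|Q\theta|$ and $0\preceq I-F\preceq P$. By Lemma 6 the second term is at most $4t\Lambda^2r+2H/t$ in absolute value.

Let $\psi(s)=D_{L_0}(s)^2/(1-s^{-2})$ for $s>1$, and $\psi(s)=0$ otherwise. Put $\Psi=\psi(S^{1/2})$. Diagonalizing $S$ shows that the first term equals $V+E\operatorname{tr}\Psi P$.

By the definition of $\kappa_0$ we have $0\preceq\Psi\preceq(\kappa_0-1)I$. Since $D_{L_0}(s)\le1-s^{-2}$, we also have $\Psi\preceq P$. On the range of $\Psi$ we have $Q=S^{-1}$, and hence $P=Q^2S-Q^2+P^2$ there. Thus

$$\begin{aligned}E\operatorname{tr}\Psi P&=E\{\theta^\top\Psi Q^2\theta+\operatorname{tr}\Psi P^2\}+E\{2\langle\Psi Q^2\theta,Z\rangle+Z^\top\Psi Q^2Z-\operatorname{tr}\Psi Q^2\}\\&\le(\kappa_0-1)r+8tr+H/t,\end{aligned}$$

again by Lemma 6.

Suppose now that $V(\omega)\le\bar R$ and $t\le1/16$. Then (18) gives $r\le(1+16t)(\bar R+H/t)$. Collecting terms,

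$$E|T_\omega-\theta|^2\le(\kappa_0+C_0t)\bar R+C_0H(\omega)/t. \tag{19}$$

*Step 2: refining a label.* Let $S\succ0$ and $Q=\min(I,S^{-1})$. For any symmetric $Q'\preceq I$,

$$\{\operatorname{tr}Q'^2S-2\operatorname{tr}Q'\}-\{\operatorname{tr}Q^2S-2\operatorname{tr}Q\}=\operatorname{tr}\{(Q'-Q)^2S\}+2\operatorname{tr}\{(I-Q')(I-S)_+\},$$

and the last term is nonnegative. Let $\tilde\omega$ be a label that determines $\omega$. Applying the identity with $S=S_{\tilde\omega}$ and $Q'=Q_\omega$ gives

$$E|(Q_{\tilde\omega}-Q_\omega)Y|^2\le V(\omega)-V(\tilde\omega).$$

Condition on $\tilde\omega$. Let $u_i$ be orthonormal eigenvectors of $S_{\tilde\omega}$ with eigenvalues $s_i^2$, and let $\tilde b_i$ be the corresponding eigenvalues of $Q_{\tilde\omega}$. Let $v_k$ be orthonormal eigenvectors of $Q_\omega$ with eigenvalues $b_k$. Then

$$E(|T_{\tilde\omega}-T_\omega|^2\mid\tilde\omega)=\sum_{i,k}s_i^2\{F(\tilde b_i)-F(b_k)\}^2\langle u_i,v_k\rangle^2 .$$

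The same sum with $F$ replaced by the identity is $E(|(Q_{\tilde\omega}-Q_\omega)Y|^2\mid\tilde\omega)$. Hence

$$E|T_{\tilde\omega}-T_\omega|^2\le\Lambda^2\{V(\omega)-V(\tilde\omega)\}. \tag{20}$$

*Step 3: choosing the label.* Let $H_l=3^l(1+H(J))$ and $V_l=\inf\{V(\omega):H(\omega)\le H_l\}$. For an integer $m\ge1$,

$$\bar R\ge V_0\ge V_1\ge\dots\ge V_m\ge-8H_m .$$

So $V_l-V_{l+1}\le(\bar R+8H_m)/m$ for some $l<m$. Choose $\omega$ with $H(\omega)\le H_l$ and $V(\omega)\le\min(\bar R,V_l+1)$. This is possible because $J$ is itself a candidate. Put

$$\Delta=1+(\bar R+8H_m)/m .$$

By (20), every label $\tilde\omega$ that determines $\omega$ and has entropy at most $H_{l+1}$ satisfies

$$E|T_{\tilde\omega}-T_\omega|^2\le\Lambda^2\Delta. \tag{21}$$

*Step 4: removing the label.* Let $T=T_\omega$. Take any coupling of two copies $(Y,T)$ and $(Y',T')$. Using conditional distributions, extend it to a coupling of two copies $(\theta,Z,\omega)$ and $(\theta',Z',\omega')$. Define

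$$\mathcal E=\{|T-T'|>L|Y-Y'|\},\qquad\tilde\omega=(\omega,\omega',1_{\mathcal E}).$$

Then $H(\tilde\omega)\le2H_l+\log2\le H_{l+1}$. The variable $\tilde\omega$ is a label for each copy, and it determines both $\omega$ and $\omega'$. Let $\tilde T$ and $\tilde T'$ be the rules it defines for the two copies. By (21) they are within $\Lambda\sqrt\Delta$ of $T$ and $T'$ in $L^2$.

Apply Lemma 4 conditionally on $\tilde\omega$. Since $\tilde\omega$ determines $\mathcal E$,

$$E\{|\tilde T-\tilde T'|^21_{\mathcal E}\}\le L_0^2x^2,\qquad\text{where } x^2=E\{|Y-Y'|^21_{\mathcal E}\}.$$

Therefore

$$E\big(|T-T'|^2-L^2|Y-Y'|^2\big)_+\le(L_0x+2\Lambda\sqrt\Delta)^2-L^2x^2\le\frac{4\Lambda^2L^2}{L^2-L_0^2}\,\Delta .$$

By Lemma 5 there is an $L$-Lipschitz $\delta$ with $E|\delta(Y)-T|^2\le C_0\Delta$. Together with (19) this gives

$$E|\delta(Y)-\theta|^2\le(1+t)\Big\{(\kappa_0+C_0t)\bar R+\frac{C_0H_m}t\Big\}+\Big(1+\frac1t\Big)C_0\Big\{1+\frac{\bar R+8H_m}m\Big\}.$$

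Choose $t$ small and then $m$ large, so that the coefficient of $\bar R$ is at most $\kappa(L)+\eta$. Both choices depend only on $L$ and $\eta$. The remaining terms are at most $C(1+H(J))$. ∎

**Remark:** The proofs in this section do not give efficient algorithms, and the constant $C$ in part (ii) grows rapidly as $\eta\downarrow0$. The remainder is negligible whenever $R(\theta,A_j)/\sigma^2$ is of larger order than $1+\log(1/p_j)$. In that regime 2-Lipschitz estimators lose nothing to first order against any family of linear rules, and convex estimators lose at most a factor of 2.

## 5 Other parameter spaces

We first consider the analytic classes

$$\Theta_1(\alpha,B)=\Big\{\theta:\sum_ie^{2\alpha i}\theta_i^2\le B\Big\},\qquad\alpha,B>0 .$$

Their minimax risk in model (2) is $R_{*1}(\alpha,B)\sim(\log n)/(2\alpha n)$; see equation (20) of Cai, Low and Zhao (2009). Here the trade-off can be calculated for every $L$. Put

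$$\rho(L)=\sup_{s\ge1}r_L(s).$$

**Theorem 3** *For $1\le L\le2$,*

$$\min_{(\delta_n)}\ \sup_{\alpha,B>0}\ \limsup_{n\to\infty}\frac{\sup_{\theta\in\Theta_1(\alpha,B)}R(\theta,\delta_n)}{R_{*1}(\alpha,B)}=\rho(L),$$

*where the minimum is over sequences of $L$-Lipschitz estimators and is attained by $\tilde\theta^L$. Moreover $\rho(1)=2$, and $\rho(L)=1$ if and only if $L\ge4-2\sqrt2$.*

*Proof:* For the upper bound use Lemma 1 with $K=\lceil\{(\log n)/(2\alpha)\}^{1/2}\rceil$. The tail sum is at most $B/n$, and $K\log2K=o(\log n)$. Also $\sum_{k\le K}m_kr_L(s_k)\le K^2\rho(L)$.

For the lower bound we may assume that the supremum over $\alpha,B$ is finite. Letting $\alpha\to\infty$ then gives $R(0,\delta_n)=o(n^{-1}\log n)$.

Fix $\alpha$, $B$, $s>1$ and $0<\eta<1$. Apply Lemma 2 with $s_i=s$ for $i\le M=[(1-\eta)(\log n)/(2\alpha)]$ and $s_i=1$ otherwise. The Bayes risk is at least $(r_L(s)-o(1))M/n$. Under this prior $E\sum e^{2\alpha i}\theta_i^2=O(n^{-\eta})$, so $P\{\theta\notin\Theta_1(\alpha,B)\}\to0$. By (9) and the Cauchy-Schwarz inequality, points outside the class contribute $o(M/n)$. Let $\eta\downarrow0$ and maximize over $s$.

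Finally, $r_1(s)=2-2/s$, so $\rho(1)=2$. For $L>1$ we have $r_L(s)\to1$ as $s\to\infty$. Hence $\rho(L)=1$ if and only if $D_L(s)\le1/s$ for all $s\ge1$. This is the condition $(L-1)s^2-Ls+2\ge0$ for all $s\ge1$. The quadratic is minimized at $s=L/\{2(L-1)\}\ge1$. So the condition is $L^2\le8(L-1)$, that is, $L\ge4-2\sqrt2$. ∎

Next consider a wavelet basis, with a vector $\theta_{j\cdot}$ of $2^j$ coefficients at level $j\ge0$, and the Besov body

$$B^\alpha_{p,q}(B)=\Big\{\theta:\sum_j\big(2^{j(\alpha+1/2-1/p)}\|\theta_{j\cdot}\|_p\big)^q\le B\Big\}.$$

Let $R_{*W}$ be its minimax risk. Let $\tilde\theta^{L,w}$ be the estimator (5) whose blocks are the first $K_n=[\log_2n]$ resolution levels.

**Theorem 4** *For $1\le L\le2$, $\alpha,B>0$, $p\ge2$ and $q\ge1$,*

$$\limsup_{n\to\infty}\ \sup_{\theta\in B^\alpha_{p,q}(B)}\frac{R(\theta,\tilde\theta^{L,w})}{R_{*W}}\le1.25\,\kappa(L).$$

*Proof:* Fix $\theta$ in the body. Since $p\ge2$, the hyperrectangle with half-sides $2^{-j/2}|\theta_{j\cdot}|$ at level $j$ is contained in the body. By Donoho, Liu and MacGibbon (1990), a hyperrectangle with half-sides $t_i$ has minimax risk at least $(1.25)^{-1}\sum_it_i^2/(1+nt_i^2)$. Hence

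$$\frac1n\sum_km_k(1-s_k^{-2})\le1.25\,R_{*W}.$$

Apply Lemma 1 with $K=K_n$. The tail sum is $O(n^{-2\alpha})$. Both it and $n^{-1}K\log2K$ are negligible, since $R_{*W}\asymp n^{-2\alpha/(2\alpha+1)}$ (Donoho and Johnstone (1998)). ∎

**Remark:** Theorem 2 gives a version of this bound without a common basis. Let $\Theta^{(1)},\Theta^{(2)},\dots$ be compact convex subsets of $\mathbb R^N$, each orthosymmetric and quadratically convex in an orthonormal basis of its own. Donoho, Liu and MacGibbon (1990) show that each has a linear rule $A_j$ within the factor 1.25 of its minimax risk $R_*(\Theta^{(j)})$. Take $p_j=1/(2j^2)$. Then for $1\le L\le2$ and $\eta>0$, one $L$-Lipschitz estimator satisfies

$$\sup_{\theta\in\Theta^{(j)}}R(\theta,\delta)\le1.25(\kappa(L)+\eta)R_*(\Theta^{(j)})+C\sigma^2(1+\log j)\qquad\text{for all } j,$$

where $C$ depends only on $L$ and $\eta$.

## 6 Numerical values

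For $1<L<2$, differentiation shows that the supremum in (1) is attained at

$$x=\frac{L-1+\sqrt{(L-1)(5L-1)}}{2L}.$$

Table 1 gives rounded values of the two exact constants.

| $L$ | 1 | 1.05 | 1.10 | 1.25 | 1.50 | 2 |
|---|---|---|---|---|---|---|
| $\kappa(L)$, all linear families | 2 | 1.38 | 1.25 | 1.09 | 1.02 | 1 |
| $\rho(L)$, analytic classes | 2 | 1.32 | 1.14 | 1 | 1 | 1 |

Table 1: Optimal risk ratios for $L$-Lipschitz estimators.

Most of the loss occurs very close to $L=1$. Allowing a Lipschitz constant of 1.1 lowers the oracle constant from 2 to about 1.25, and at 1.5 the loss is below two percent. Removing the loss entirely, for general linear families or over all Sobolev balls, requires the James-Stein value $L=2$.

## References

Andersson, F., Carlsson, M. and Perfekt, K.-M. (2016), 'Operator-Lipschitz Estimates for the Singular Value Functional Calculus', *Proceedings of the American Mathematical Society*, 144, 1867-1875.

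Bellec, P.C. (2018), 'Optimal Bounds for Aggregation of Affine Estimators', *The Annals of Statistics*, 46, 30-59.

Bellec, P.C. and Tsybakov, A.B. (2016), 'Bounds on the Prediction Error of Penalized Least Squares Estimators with Convex Penalty', arXiv:1609.06675.

Brown, L.D. and Low, M.G. (1996), 'A Constrained Risk Inequality with Applications to Nonparametric Functional Estimation', *The Annals of Statistics*, 24, 2524-2535.

Cai, T.T., Low, M.G. and Zhao, L.H. (2009), 'Sharp Adaptive Estimation by a Blockwise Method', *Journal of Nonparametric Statistics*, 21, 839-850.

Cavalier, L. and Tsybakov, A.B. (2001), 'Penalized Blockwise Stein's Method, Monotone Oracles and Sharp Adaptive Estimation', *Mathematical Methods of Statistics*, 10, 247-282.

Celentano, M. and Montanari, A. (2022), 'Fundamental Barriers to High-Dimensional Regression with Convex Penalties', *The Annals of Statistics*, 50, 170-196.

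Dalalyan, A.S. and Salmon, J. (2012), 'Sharp Oracle Inequalities for Aggregation of Affine Estimators', *The Annals of Statistics*, 40, 2327-2355.

Donoho, D.L. and Johnstone, I.M. (1998), 'Minimax Estimation via Wavelet Shrinkage', *The Annals of Statistics*, 26, 879-921.

Donoho, D.L., Liu, R.C. and MacGibbon, B. (1990), 'Minimax Risk over Hyperrectangles, and Implications', *The Annals of Statistics*, 18, 1416-1437.

Efromovich, S.Y. and Pinsker, M.S. (1984), 'An Adaptive Algorithm of Nonparametric Filtering', *Automation and Remote Control*, 11, 58-65.

Gozlan, N. and Juillet, N. (2020), 'On a Mixture of Brenier and Strassen Theorems', *Proceedings of the London Mathematical Society*, 120, 434-463.

Kneip, A. (1994), 'Ordered Linear Smoothers', *The Annals of Statistics*, 22, 835-866.

Leung, G. and Barron, A.R. (2006), 'Information Theory and Mixing Least-Squares Regressions', *IEEE Transactions on Information Theory*, 52, 3396-3410.

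McCann, R.J. (1997), 'A Convexity Principle for Interacting Gases', *Advances in Mathematics*, 128, 153-179.

Moreau, J.-J. (1965), 'Proximité et dualité dans un espace hilbertien', *Bulletin de la Société Mathématique de France*, 93, 273-299.

Pinsker, M.S. (1980), 'Optimal Filtering of Square Integrable Signals in Gaussian White Noise', *Problems of Information Transmission*, 16, 120-133.

Russo, D. and Zou, J. (2016), 'Controlling Bias in Adaptive Data Analysis Using Information Theory', *Proceedings of the 19th International Conference on Artificial Intelligence and Statistics*, 1232-1240.

Strassen, V. (1965), 'The Existence of Probability Measures with Given Marginals', *The Annals of Mathematical Statistics*, 36, 423-439.

Su, W. and Candès, E. (2016), 'SLOPE Is Adaptive to Unknown Sparsity and Asymptotically Minimax', *The Annals of Statistics*, 44, 1038-1068.

Tan, B., Yang, A. and Rush, C. (2026), 'Spectral Dependence of Convex Regularization: Fundamental Limits under Right-Rotationally Invariant Designs', arXiv:2608.07432.

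Tao, T. (2006), 'Szemerédi's Regularity Lemma Revisited', *Contributions to Discrete Mathematics*, 1, 8-28.

Villani, C. (2003), *Topics in Optimal Transportation*, Providence: American Mathematical Society.

Zhang, C.-H. (2005), 'General Empirical Bayes Wavelet Methods and Exactly Adaptive Minimax Estimation', *The Annals of Statistics*, 33, 54-100.
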